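# Termination of Basic Nominal C-Narrowing Is Π¹₁-Complete and Does Not Imply Decidable Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal narrowing modulo commutativity (C) branches infinitely, and fixed-point constraints have been proposed as a way to make the branching finite. This paper shows that finite branching can force the loss of termination. We construct a finite, closed, C-convergent and C-coherent nominal rewrite system R for which unification modulo R∪C is undecidable, although no term has an infinite basic narrowing derivation, or an infinite derivation with normalised computed substitutions. Termination of basic nominal C-narrowing is Π¹₁-complete, and the heights of its well-founded trees are unbounded among the computable ordinals. The construction is sharp in two ways. For convergent and coherent systems, goals of finite height are decidable, whereas our undecidable goals have height ω. Moreover, termination on all terms forces finite heights if the rules are left-linear, right-linear, first-order, or free of commutative symbols.

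## 1 Introduction

Nominal terms [17] add names, binders and freshness conditions to first-order syntax, and nominal rewriting [11] computes with them modulo α-equivalence. Narrowing turns a convergent rewrite system into a procedure for solving equations. In first-order languages, with a finitary unification algorithm for the background axioms, narrowing trees branch finitely. By König's lemma, termination of a complete narrowing strategy then yields a decision procedure [13, 14]. This is a main reason for studying termination of narrowing [1].

Nominal narrowing was introduced in [5]. Ayala-Rincón, Fernández, Nantes-Sobrinho and Santaguida [7] extended it to work modulo axioms and proved a Lifting Theorem that applies to commutativity. Fernández, Nantes-Sobrinho and Santaguida [12] derived a unification procedure and studied termination of basic narrowing without axioms. They left the corresponding refinements modulo axioms for future work.

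One obstacle is that nominal C-unification is not finitary [4]. If ⊕ is commutative, the equation $(a\,b)\cdot X\approx X$ has infinitely many independent solutions, among them $a\oplus b$ and $(a\oplus b)\oplus(a\oplus b)$. Narrowing trees therefore branch infinitely. The remedy suggested in [7, §5] is to keep such equations as constraints, which gives finite sets of solved forms [6, 9].

Fixed-point equations are always solvable, so one might expect this change of representation to restore the first-order criterion. We show that no change of representation does. To solve a fixed-point equation by a substitution and a freshness context, one must fix in advance how many copies of $a\oplus b$ the solution can begin with. This number can serve as a clock, which is always finite but has no bound.

The link between unbounded choice, computable ordinals and Π¹₁ is classical [3], and resetting a counter by such a choice is a device from fair scheduling [2]. Endrullis, Geuvers and Zantema [10] proved that first-order termination is Π⁰₂-complete, and used well-foundedness to prove Π¹₁-completeness for dependency pair problems. What is new here is that nominal C-unification implements the counter, in a convergent system and from every starting term.

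The contributions are as follows.

1. Termination of basic nominal C-narrowing is Π¹₁-complete, even for closed, convergent and coherent systems. The heights of well-founded narrowing trees are cofinal in the computable ordinals (Theorem 4.4).
2. There is such a system for which basic narrowing terminates and unification is undecidable, already on goals of height ω (Theorem 4.5). Every effective, finitely branching, sound and complete search procedure for this system has an infinite branch (Corollary 4.6).
3. For convergent and coherent systems, goals of finite height are decidable (Proposition 5.1). Terminating systems with infinite heights need atoms, a commutative symbol, and repeated variables in both left-hand and right-hand sides (Theorem 5.4).

Our termination proofs also cover normalised derivations, which include those produced by the Lifting Theorem. They do not cover unsorted derivations that are neither basic nor normalised (Remark 2.4).

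**Organisation.** §2 fixes the definitions. §3 constructs the rewrite systems, and §4 proves the lower bounds. §5 shows that they are sharp, and §6 concludes.

## 2 Preliminaries

**Syntax.** Terms are generated by
$$t::=a\mid \pi\cdot X\mid [a]t\mid f(t_1,\dots,t_n),$$
where $a$ is an atom, $\pi$ is a finite permutation of atoms and $X$ is a variable. The signature is finite. Some binary symbols are commutative, and all other symbols are free. Permutations act on all atoms of a term, and substitutions satisfy $(\pi\cdot X)\theta\equiv\pi\cdot(X\theta)$, where ≡ is syntactic identity.

We write $V(t)$ for the variables of $t$. A term is *non-variable* if it is not of the form $\pi\cdot X$, *linear* if no variable occurs twice in it, and *first-order* if it mentions no atom.

**Judgements.** A context Δ is a finite set of assumptions $a\#X$. The judgement $\Delta\vdash a\#t$ means that $a$ has no free occurrence in $t$, and that $\pi^{-1}(a)\#X\in\Delta$ for every occurrence of a term $\pi\cdot X$ in $t$ outside the scope of $[a]$. Equality modulo α and C, written $\Delta\vdash s\approx t$, has the following syntax-directed rules:

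- $a\approx a$;
- $\pi\cdot X\approx\pi'\cdot X$ if $c\#X\in\Delta$ whenever $\pi(c)\neq\pi'(c)$;
- $f(\vec s)\approx f(\vec t)$ if the arguments are equal in order, or crosswise when $f$ is commutative;
- $[a]s\approx[a]t$ if $s\approx t$;
- for $a\ne b$, $[a]s\approx[b]t$ if $s\approx(a\,b)\cdot t$ and $a\#t$.

Omitting the crosswise case gives $\approx_\alpha$. We use three standard facts; see [4, 7] for the first two.

**(F1)** The relation ≈ is a congruence and is preserved by permutations. Equal terms have the same variables and the same fresh atoms.

**(F2)** If $\Delta'\vdash\Delta\theta$, then the θ-instance of any judgement that holds in Δ holds in Δ′.

**(F3)** Let $c\ne d$ and $c'\neq d'$. Take two new atoms $e,e'$, and let $\Delta^+$ extend Δ by declaring them fresh for the variables of $v$ and $v'$. Then
$$\Delta\vdash[c][d]v\approx[c'][d']v'\iff \Delta^+\vdash(c\,e)(d\,e')\cdot v\approx(c'\,e)(d'\,e')\cdot v'.$$

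For (F3), rename the binders on both sides to $e,e'$, and note that a derivation of the left judgement never consults assumptions about these two atoms.

**Rewriting modulo C.** A system R is a finite set of rules $\nabla\vdash l\to r$, with $l$ non-variable and $V(\nabla)\cup V(r)\subseteq V(l)$. A *variant* of a rule renames its atoms and variables injectively. We write $\Delta\vdash s\to_{R,C}t$ if, for some variant, position $\mathbb C$ and substitution θ,
$$s\equiv\mathbb C[s'],\qquad \Delta\vdash\nabla\theta,\quad s'\approx l\theta,\quad \mathbb C[r\theta]\approx_\alpha t .$$
In [7], $\pi\cdot(l\theta)$ is used instead of variants. The two definitions agree, since $\pi\cdot(l\theta)$ is the instance of the π-renamed left-hand side under $X\mapsto\pi\cdot(X\theta)$. In particular, rewriting is preserved by permutations. We usually omit the subscript.

R is *C-convergent* if the relation ${\approx}\circ{\to}\circ{\approx}$ terminates and is confluent up to ≈ in every context. It is *C-coherent* if $s\approx s'$ and $s\to t$ imply $t\to^*u\approx u'$ and $s'\to^+u'$ for some $u,u'$. Coherence makes irreducibility invariant under ≈.

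**Unification.** A *problem* $P$ is a finite set of equations and freshness constraints. A *solution* is a pair $(\Gamma,\sigma)$ with $\Gamma\vdash P\sigma$. Solvability is decidable [4].

A pair $(\Gamma,\sigma)$ is *more general* than $(\Gamma',\sigma')$ if, for some λ, we have $\Gamma'\vdash\Gamma\lambda$ and $\Gamma'\vdash X\sigma\lambda\approx X\sigma'$ for all variables $X$ in use. A set of solutions is *complete* if it contains a generalisation of every solution.

A *goal* $\Delta\vdash s\approx^?t$ is *R∪C-unifiable* if some ground substitution θ satisfies Δ and makes $s\theta$ and $t\theta$ convertible by → and ≈. Allowing non-ground solutions makes no difference, because their variables can be replaced by $[a]a$.

**Narrowing.** There is a step $(\Delta\vdash s)\rightsquigarrow^\theta(\Delta'\vdash t)$ if $s\equiv\mathbb C[s']$ with $s'$ non-variable and, for some variant $\nabla\vdash l\to r$ with new variables,

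- $(\Delta',\theta)$ solves $\Delta\cup\nabla\cup\{s'\approx l\}$, and
- $\Delta'\vdash(\mathbb C[r])\theta\approx_\alpha t$.

We write derivations as $(\Delta_0\vdash s_0)\rightsquigarrow^{\theta_1}(\Delta_1\vdash s_1)\rightsquigarrow^{\theta_2}\cdots$.

**Definition 2.1 (Paths and basic derivations).** A *path* from $\Delta\vdash s$ is a sequence of *skeletons* $u_0\equiv s,u_1,\dots$, with chosen decompositions
$$u_{i-1}\equiv\mathbb C_i[v_i],\qquad u_i\equiv\mathbb C_i[r_i],$$
where $v_i$ is non-variable and $\nabla_i\vdash l_i\to r_i$ is a variant with new variables. A path of length $n$ is *feasible* if its problem
$$P_n=\Delta\cup\bigcup_{i\le n}\bigl(\nabla_i\cup\{v_i\approx l_i\}\bigr)$$
is solvable. A derivation is *basic* [13] if it follows the positions and variants of a path, with $s_i\equiv u_i\theta_1\cdots\theta_i$.

The computed pair $(\Delta_i,\theta_1\cdots\theta_i)$ of a basic derivation solves $P_i$. Conversely, solutions of $P_1,P_2,\dots$, each more general than the next, give a basic derivation. For $\theta_i$, take the instantiating substitution together with the values of the $i$-th solution on $V(l_i)$.

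**Definition 2.2 (Height and normalised derivations).** Basic narrowing *terminates* if no term-in-context has an infinite basic derivation. The *height* of $\Delta\vdash s$ is the ordinal rank of its tree of finite basic derivations, provided that this tree is well-founded. The height of a goal is that of the pair $(s,t)$, regarded as a term whose root is never narrowed.

A derivation is *normalised* if $X\theta_1\cdots\theta_i$ is irreducible in $\Delta_i$ for all $i$ and all $X\in V(s_0)$.

A height is finite exactly when the lengths of feasible paths are bounded. A substitution with a normalised instance is itself normalised, so lifting a rewrite sequence from a normalised substitution, as in [7, §4], gives a normalised derivation.

As in [7], we allow arbitrary unifiers. For basic derivations this choice does not matter.

**Lemma 2.3.** Fix a complete set of solutions for each problem, and retain only the basic derivations that take their unifiers from these sets. Termination and heights are unchanged.

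*Proof.* Say that a retained derivation $D'$ *covers* $D$ if they follow the same path and the computed pair of $D'$ is more general than that of $D$, with witness λ. Suppose that $D$ is extended by a step with unifier $(\Gamma,\theta)$. By (F2), $\lambda\theta$, together with the values of θ on the new rule variables, solves the corresponding problem for $D'$ under Γ. A more general member of the complete set extends $D'$ so that it covers the extension of $D$. Hence infinite branches transfer to the retained tree and, by induction on rank, so do heights. ∎

**Remark 2.4.** Some restriction on derivations is needed, because unifiers can insert redexes. With the rule $h(Y)\to Y$, the term $h(X)$ narrows to $h(X')$ through $X\mapsto h(X')$. Even most general unifiers may insert redexes: the equation $(a\,b)\cdot X\approx X$ has the solution $X\mapsto h(a\oplus b)$. Basic and normalised derivations never contract redexes that arise in this way.

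## 3 Nominal rewrite systems with symmetric clocks

In this section and the next, ⊕ is the only commutative symbol. The symbol :: is free, binary and associates to the right. We abbreviate $(a\oplus b)::t$ by $\bullet t$. The rules for abstraction give, for $c\ne d$,
$$[c][d]v\approx[d][c]v\iff v\approx(c\,d)\cdot v.\tag{1}$$

### 3.1 Marks and capacity

**Example 3.1.** Consider the single rule
$$f([a][b]{\bullet X},\,[a][b]{\bullet X})\to f([a][b]X,\,[b][a]X)$$
and the term $f([a][b]Y,[b][a]Y)$. Unifying it with the left-hand side gives $Y\mapsto\bullet X$ and leaves the equation $(a\,b)\cdot X\approx X$.

If the equation is kept as a constraint, the next step binds $X\mapsto\bullet X'$ and reproduces the same term and constraint. Narrowing then runs forever.

If the equation is solved, one may choose $X\mapsto\bullet^jX'$ with $a,b\#X'$, for any $j$. Exactly $j$ further root steps are possible, since $X'$ can no longer be instantiated to a term containing $a\oplus b$.

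The next lemma shows that every solution makes a commitment of this kind.

**Definition 3.2 (Capacity).** For $t\equiv[c][d]v$ with $c\neq d$, let $\mu(t)$ be the largest $j$ such that $v\equiv v_1::\dots::v_j::w$, where each $v_i$ is a *mark*, that is, $c\oplus d$ or $d\oplus c$. For other terms put $\mu(t)=0$. The *capacity* of $t$ is
$$\mathrm{cap}_\Delta(t)=\sup\{\mu(t\theta)\mid \Delta'\vdash\Delta\theta\text{ for some }\Delta'\}\in\mathbb N\cup\{\infty\}.$$

The number μ is invariant under permutations. It is also invariant under ≈. This follows from (F3) and the observation that a term $[c'][c']v'$, whose outer binder is vacuous, cannot equal a term with $\mu>0$.

By (F2), capacity has the same invariances, and $\mathrm{cap}_{\Delta'}(t\theta)\le\mathrm{cap}_\Delta(t)$ whenever $\Delta'\vdash\Delta\theta$. Removing a leading mark lowers a finite capacity by one.

**Lemma 3.3.** If $c\ne d$ and $\Delta\vdash[c][d]v\approx[d][c]v$, then $\mathrm{cap}_\Delta([c][d]v)$ is finite.

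*Proof.* Write $v\equiv v_1::\dots::v_N::w$, where the root of $w$ is not ::. Since :: is free, (1) gives $\Delta\vdash w\approx(c\,d)\cdot w$.

If $w$ is non-variable, none of its instances has root ::. If $w\equiv\pi\cdot X$, then π and $(c\,d)\circ\pi$ differ at $\pi^{-1}(c)$, so $\Delta\vdash c\#w$. By (F2), no instance of $w$ that respects Δ begins with a mark. In both cases the capacity is at most $N$. ∎

### 3.2 Rules for register machines

A *machine* $M$ has $k\ge2$ registers and finitely many states, including distinct states $\mathsf{in}$ and $\mathsf{out}$. Every state carries one instruction, of one of two kinds:

- increment register $i$ and go to $q$;
- if register $i$ is zero, go to $q$; otherwise decrement it and go to $q'$.

Thus machines never stop. Write $m\prec_M n$ if the run from $(\mathsf{in};n,0,\dots,0)$ passes through state $\mathsf{out}$ with $m$ in register 2.

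Register machines compute all partial recursive functions [15]. Hence every recursively enumerable relation is $\prec_M$ for a machine computable from its index. On input $n$, the machine enumerates the predecessors of $n$ and visits $\mathsf{out}$ with each of them.

We represent $n$ by the numeral $\bar n\equiv\mathsf{suc}^n(0)$, and instructions by *transitions* $p(\vec y)\Rightarrow q(\vec z)$. An increment at state $p$ gives
$$p(\dots,Y_i,\dots)\Rightarrow q(\dots,\mathsf{suc}(Y_i),\dots),$$
and a test gives
$$p(\dots,0,\dots)\Rightarrow q(\dots,0,\dots),\qquad p(\dots,\mathsf{suc}(Y_i),\dots)\Rightarrow q'(\dots,Y_i,\dots).$$
The other registers are distinct variables and are left unchanged.

**Definition 3.4 (The system $R_M$).** The signature consists of $0$, $\mathsf{suc}$, ::, ⊕ and a free symbol of arity $k+3$ for each state. Each transition $p(\vec y)\Rightarrow q(\vec z)$ gives a *tick* rule
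$$p([a][b]{\bullet X},\,[a][b]{\bullet X},\,S,\,\vec y)\to q([a][b]X,\,[b][a]X,\,S,\,\vec z).$$
There is also one *reload* rule
$$\mathsf{out}([a][b]0,\,[a][b]0,\,Z::S,\,Y_1,\dots,Y_k)\to\mathsf{in}(Z,\,Z,\,S,\,Y_2,0,\dots,0).$$
All the freshness contexts are empty. A *call* is a term whose root is a state symbol.

The first two arguments hold the current clock, and the third holds a list of future clocks. Both sides of each rule are calls and contain no other state symbol.

**Proposition 3.5.** $R_M$ is closed, C-coherent and C-convergent.

*Proof.* The rules have no free atoms and no suspended permutations. All occurrences of a variable in a rule lie under the same set of abstracted atoms. The rules are therefore closed in the sense of [11]. The same observations show that an atom fresh for $l\theta$ is fresh for $r\theta$, so rewriting preserves freshness.

*Coherence.* We prove a stronger statement:

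> (S) If $s\approx s'$ and $s\to t$, then $s'\to t'\approx t$ for some $t'$, by a step at the same depth.

We use induction on the depth. At the root, (S) follows from transitivity of ≈. Below a function symbol, or below abstractions of the same atom, apply the induction hypothesis to the corresponding argument.

It remains to consider $[c]u\approx[d]u'$ with $c\neq d$ and $u\to v$. Here $(c\,d)\cdot u\approx u'$ and $c\#u'$. Since $(c\,d)\cdot u\to(c\,d)\cdot v$, induction gives $u'\to v'\approx(c\,d)\cdot v$. Freshness is preserved, so $c\#v'$ and $[c]v\approx[d]v'$.

*Termination.* Give atoms and terms $\pi\cdot X$ weight zero, and put
$$w([c]t)=w(t),\qquad w(u::v)=2w(u)+w(v)+1.$$
For every other symbol, add the weights of the arguments. The weight is invariant under ≈ and strictly monotone in each argument. A tick lowers it by two, and a reload lowers it by at least one.

*Confluence.* By (S) and Newman's lemma on ≈-classes, it suffices to join two steps from one term. Steps at disjoint positions commute, so we may assume that one step is at the root.

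Suppose that both are at the root. Left-hand sides of different rules clash on the state, on $0$ versus :: in the clock, or on $0$ versus $\mathsf{suc}$ in a register. Thus the two steps use the same rule. For a reload, the results are equal by decomposition. For a tick, (F3) shows that
$$[c][d]((c\oplus d)::v)\approx[c'][d']((c'\oplus d')::v')$$
implies both $[c][d]v\approx[c'][d']v'$ and $[d][c]v\approx[d'][c']v'$. The results are again equal.

Suppose that the second step is below the root. By (S), we may take the term to be $l\theta$ itself. The inner redex is a call, so it lies within $Y\theta$ for a variable $Y$ of $l$. Let $\theta'$ result from performing that step in $Y\theta$. Both reducts rewrite to $r\theta'$. ∎

Thus every $R_M$ satisfies the hypotheses of the Lifting Theorem of [7].

## 4 Termination of nominal C-narrowing

We first follow a single call through a derivation. A *thread* is a sequence of calls $\Delta_i\vdash t_i$, with substitutions $\theta_i$ such that $\Delta_i\vdash\Delta_{i-1}\theta_i$. Up to a permutation and ≈ in $\Delta_i$, each $t_i$ must be either $t_{i-1}\theta_i$ or the result of a root rewrite step from it. Steps of the second kind are *contractions*.

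**Lemma 4.1.** If $\prec_M$ is well-founded, every thread has finitely many contractions.

*Proof.* After a tick, the first two arguments have the form $[c][d]v$ and $[d][c]v$, up to ≈. Instantiation and permutation preserve this form. If the next contraction is a tick, its left-hand side forces these arguments to be equal, and Lemma 3.3 shows that they have finite capacity. Until the next reload, instantiation cannot raise the capacity of the first argument, and each tick lowers it.

A thread with infinitely many contractions therefore has infinitely many reloads. The first reload puts $0$ in register 2. Ticks keep this register a numeral, and instantiation, permutation and ≈ do not change numerals. The second reload therefore produces a configuration $(\mathsf{in};n_0,0,\dots,0)$ consisting of numerals.

From then on, ticks are steps of $M$. Successive reloads produce inputs $n_1,n_2,\dots$ with $n_{i+1}\prec_M n_i$, contradicting well-foundedness. ∎

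An arbitrary term may contain nested calls, which the rules can duplicate. The next lemma handles these.

**Lemma 4.2.** If $\prec_M$ is well-founded, no term-in-context has an infinite basic derivation or an infinite normalised derivation with respect to $R_M$.

*Proof.* We begin with a claim about arbitrary derivations.

> (∗) If, from some point on, there is a call at position $p$ and no step occurs strictly above $p$, then only finitely many steps occur at $p$.

In the call at $p$, replace every maximal call strictly below its root by $0$. Also replace the maximal calls in the ranges of the substitutions by $0$. This erasure commutes with substitution and permutation, and it preserves ≈ and freshness.

The rules have state symbols only at their roots, so a step at $p$ becomes a contraction. A step below $p$ replaces a call by a call, so it becomes a mere instantiation, as does a step at a disjoint position. An α-conversion of the whole term keeps positions and changes each subterm only by a permutation and ≈. The erased calls thus form a thread, and Lemma 4.1 proves (∗).

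*Basic derivations.* Each step replaces a call of the skeleton by a term whose only state symbol is its root. The finite set of positions of state symbols in the skeleton never grows, so it is eventually constant. In an infinite derivation, one of these positions, say $p$, is used infinitely often. Once the set is constant, no step occurs strictly above $p$, since such a step would delete $p$ from the set. This contradicts (∗).

*Normalised derivations.* Fix an infinite normalised derivation. A call $t$ occurring in $s_i$, or in $s_{i-1}\theta_i$, is *dead* if $t\theta_{i+1}\cdots\theta_j$ is irreducible in $\Delta_j$ for every $j\ge i$. Otherwise it is *live*. These properties are invariant under permutations and ≈. A dead call stays dead under the subsequent instantiations. A call that is being contracted is live, and so is any call above a live one.

Every variable of $s_{i-1}$ occurs in $X\theta_1\cdots\theta_{i-1}$ for some $X\in V(s_0)$, by (F1) and $V(r)\subseteq V(l)$. Since the derivation is normalised, all calls that $\theta_i$ inserts into $s_{i-1}$ are dead.

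The *level* of a call is the number of state symbols on the branch down to it, its own included. Instantiation does not increase the greatest level of a live call. Neither does contraction, because every call strictly inside $r\theta_i$ has a counterpart at the same level in the redex. The steps therefore occur at bounded levels.

Let $h$ be the least level at which infinitely many steps occur. Eventually no step occurs at a smaller level. From then on, the positions of calls of level $h$ persist, and any new ones come from substitutions and are dead. Hence one position of level $h$ is used infinitely often, with no step strictly above it. This contradicts (∗). ∎

For the converse, let $G_n$ be the set of terms $\mathsf{out}(\kappa,\kappa',S,\bar y_1,\dots,\bar y_k)$ in which $\kappa\approx\kappa'\approx[a][b]0$, $S$ is a variable and $y_2=n$.

**Lemma 4.3.** If $m\prec_M n$, every term of $G_n$ narrows to a term of $G_m$ in one or more root steps. These steps use empty contexts and substitutions without state symbols.

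*Proof.* Suppose that the run on $n$ is in state $\mathsf{out}$, with $m$ in register 2, after $j$ steps. Apply the reload rule with
$$S\mapsto([a][b]{\bullet^j0})::S'.$$
By (1) and commutativity, $[a][b]{\bullet^i0}\approx[b][a]{\bullet^i0}$ for every $i$. We can therefore perform $j$ ticks without instantiating $S'$. The result lies in $G_m$. ∎

We recall three classical facts [16]; see also [10, Lemma 2.15]. Well-foundedness of computable relations is Π¹₁-complete. Every computable ordinal is the rank of an element in a computable well-founded relation. A decidable well-founded tree on ℕ has computable rank.

**Theorem 4.4.**

1. For each machine $M$, the following are equivalent: $\prec_M$ is well-founded; basic narrowing terminates for $R_M$; $R_M$ has no infinite normalised derivation.
2. Termination of basic nominal C-narrowing is Π¹₁-complete, as is the absence of infinite normalised derivations. Hardness holds for closed, C-convergent and C-coherent systems.
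3. Every height is a computable ordinal. For every computable ordinal β, there is a machine $M$ such that basic narrowing terminates for $R_M$ and some term has height at least β.

*Proof.* (1) One direction is Lemma 4.2. For the other, Lemma 4.3 turns an infinite descending chain into an infinite derivation. It is basic because all its steps are at the root. It is normalised because its substitutions contain no state symbol.

(2) Hardness follows from (1) and Proposition 3.5. For membership, being a finite basic derivation is decidable, and being a finite normalised derivation is arithmetical. The existence of an infinite derivation of either kind is therefore Σ¹₁.

(3) The tree of finite basic derivations is decidable, which gives the first statement. For the second, choose $\prec_M$ well-founded with an element $n$ of rank β. By Lemma 4.3 and induction on rank, the terms of $G_n$ have height at least β. ∎

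In particular, no recursively enumerable proof system is sound and complete for termination of basic nominal C-narrowing. Nor is there a computable, sound and complete reduction of this property to first-order termination, which is Π⁰₂ [10].

**Theorem 4.5.** There is a finite, closed, C-convergent and C-coherent system R such that:

1. no term-in-context has an infinite basic or an infinite normalised derivation;
2. R∪C-unifiability is undecidable, even for goals of height ω with one variable and a ground right-hand side.

*Proof.* Let $H\subseteq\mathbb N$ be recursively enumerable and undecidable. Choose $M$ so that $\prec_M$ consists of the pairs $0\prec_M n+1$ with $n\in H$, and put $R=R_M$. This relation is well-founded, so Lemma 4.2 gives (1). For (2), consider the goals
$$\mathsf{in}([a][b]X,\,[b][a]X,\,0::0,\,\overline{n+1},0,\dots,0)\ \approx^?\ \mathsf{in}(0,\dots,0).\tag{2}$$

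Suppose that $n\in H$, and that the run on $n+1$ reaches $\mathsf{out}$ after $j$ steps. Substitute $\bullet^j0$ for $X$. Then $j$ ticks and one reload turn the left-hand side into the right-hand side.

Conversely, suppose that $X\mapsto v$ is a ground solution. We may take $v$ to be irreducible. The right-hand side is irreducible, so by Proposition 3.5 the instantiated left-hand side rewrites to it. Its proper subterms are irreducible, and root steps preserve this property, so every step is at the root. Ticks leave the third argument unchanged, so a reload must occur. The ticks before the first reload simulate $M$ on $n+1$. Thus $n+1$ has a predecessor, and $n\in H$.

It remains to compute the height. All basic steps from (2) occur at the root of the left-hand side, and the first is a tick. By Lemma 3.3, this tick leaves a clock of finite capacity, which bounds the number of further ticks. A reload produces a ground irreducible term and ends the derivation. So every child of the root has finite height. Since $M$ never stops, $X\mapsto\bullet^j0$ allows $j$ ticks for every $j$. The height is exactly ω. ∎

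**Corollary 4.6.** Let R be as in Theorem 4.5. Consider a procedure that assigns to each goal a search tree, with computable finite lists of children and a decidable success test. Suppose that the tree contains a successful node exactly when the goal is R∪C-unifiable. Then the tree of some goal (2) has an infinite branch.

*Proof.* Otherwise all these trees are finite by König's lemma, and exploring them decides $H$. ∎

The corollary applies to narrowing with fixed-point constraints, whatever effective subsumption tests or loop checks are added to it.

**Remark 4.7.** In a sorted signature, the restriction on derivations can be dropped. Give calls a sort of their own, which cannot be used as an argument or abstracted. Every step from a call is then at the root. By Lemma 4.1, *all* well-sorted narrowing derivations are finite when $\prec_M$ is well-founded.

## 5 When termination implies finite height

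Let R now be an arbitrary system. Although a rule has infinitely many variants, only finitely many matter at each step of a path.

Let $A_0$ be the set of atoms of $\Delta\vdash s$. Obtain $A_i$ by adding $N$ new atoms to $A_{i-1}$, where $N$ bounds the number of atoms in a rule. A path is *standard* if its $i$-th variant uses atoms of $A_i$ and a fixed $i$-th copy of the rule variables.

Every path can be made standard by a renaming that fixes $\Delta\vdash s$, and renaming preserves feasibility. The standard paths form a computable, finitely branching tree.

**Proposition 5.1.** If R is C-convergent and C-coherent, there is a procedure that decides R∪C-unifiability for every goal of finite height.

*Proof.* For $n=0,1,\dots$, inspect the standard paths of length $n$. Answer yes if one of them ends in a skeleton $(s',t')$ for which $P_n\cup\{s'\approx t'\}$ is solvable. Answer no if none of them is feasible. These tests are decidable, and the procedure stops on goals of finite height.

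A ground solution σ of $P_n$ gives steps $u_{i-1}\sigma\to u_i\sigma$, so a positive answer is correct. For completeness we use Hullot's innermost argument [13].

Let σ be a ground unifier of the goal. Replacing its values by their normal forms keeps Δ satisfied. Indeed, suppose that $c\#u$ and that $e$ is new. Then $(c\,e)\cdot u\approx u$. Uniqueness of normal forms gives $(c\,e)\cdot(u{\downarrow})\approx u{\downarrow}$, and so $c\#u{\downarrow}$.

Suppose inductively that σ solves $P_i$ and has irreducible values. If $u_i\sigma$ is reducible, choose an innermost redex. It lies at a non-variable position of $u_i$. Up to permutation and ≈, the matching substitution sends each rule variable to a proper subterm of the redex, which is irreducible. Adding these bindings to σ extends the path and preserves the hypothesis.

By termination, we reach a pair of irreducible terms. They are equal by coherence and confluence. The standard form of this path therefore passes the positive test. All its prefixes are feasible, so the procedure has not answered no earlier. ∎

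The next two lemmas give conditions under which König's lemma applies to derivations as well as paths.

**Lemma 5.2.** Fix $\Delta\vdash s$ and a class $\mathcal S$ of pairs $(\Gamma,\sigma)$. Suppose that:

- there are standard paths of every length with solutions in $\mathcal S$;
- each standard path has a finite set of solutions in $\mathcal S$ that is complete for its solutions in $\mathcal S$.

Then $\Delta\vdash s$ has an infinite basic derivation.

*Proof.* Consider standard paths equipped with one solution from the finite set of each prefix, each solution being more general than the next. They form a finitely branching tree. This tree has nodes at every depth: choose a solution for a long path, and then choose generalisations backwards along its prefixes. König's lemma gives an infinite branch, and hence an infinite basic derivation. ∎

**Lemma 5.3.** Let $P$ consist of freshness constraints and equations $w_1\approx p_1,\dots,w_n\approx p_n$. Suppose that $(p_1,\dots,p_n)$ is linear and that no variable of $p_i$ occurs in $w_1,\dots,w_i$. Then $P$ has a finite complete set of solutions.

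*Proof.* We use induction on the total size of the $p_i$, working on the first equation. Its sides share no variable.

If either side is $\pi\cdot X$, eliminate the equation by binding $X$ to the other side permuted by $\pi^{-1}$. No variable of this equation occurs in $p_2,\dots,p_n$. These terms are therefore unchanged, and the hypotheses are preserved.

Otherwise the equation fails, or it decomposes in at most two ways by the rules for ≈. Put the resulting equations first, and add any freshness constraint that arises. The hypotheses are preserved and the size decreases.

When no equation remains, the freshness constraints are either unsatisfiable or equivalent to a context. ∎

**Theorem 5.4.** Suppose that basic narrowing terminates for R and that one of the following holds:

1. every left-hand side is linear;
2. every right-hand side is linear;
3. every rule is first-order;
4. no commutative symbol occurs in R.

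Then every term-in-context has finite height.

*Proof.* Suppose that $s$ has infinite height. We may drop its context, since this keeps paths feasible. In each case we apply Lemma 5.2 to obtain an infinite basic derivation, which is a contradiction.

(1) Apply Lemma 5.3 with $w_i\equiv v_i$ and $p_i\equiv l_i$. Every path has a finite complete set of solutions.

(2) Replace each occurrence of a term $\pi\cdot X$ in $s$ by a different new variable. Feasible paths remain feasible, so we may assume that $s$ is linear. The terms $s,r_1,\dots,r_n$ are then jointly linear.

Each variable occurrence is removed from the skeleton at most once, so $(v_1,\dots,v_n)$ is linear too. The variables of $v_i$ come from $s,r_1,\dots,r_{i-1}$, so they do not occur in $l_i,\dots,l_n$. Lemma 5.3 applies to the equations in reverse order, with the $v_i$ in the role of the $p_i$.

(3) Let $t^\circ$ be obtained from $t$ by deleting suspended permutations and replacing every atom by one atom $a$. Regard $a$ as a constant and $[a]$ as a unary symbol. Induction on derivations shows that $u\approx v$ implies that $u^\circ$ and $v^\circ$ are equal in the first-order theory C.

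This translation commutes with substitution and fixes the rules. Hence $s^\circ$ has paths of every length whose problems have first-order C-unifiers. With the empty context, these unifiers are nominal solutions. Take them as $\mathcal S$, and use the fact that first-order C-unification is finitary [8].

(4) Choose $s$ of least size among the terms of infinite height. No step can occur at a commutative symbol. The steps inside an argument of a maximal subterm of $s$ with commutative root form a feasible path from that argument. By minimality, the number of all such steps is bounded.

Now replace every maximal subterm with commutative root by $[a]a$, both in the skeletons and in the solutions. This operation fixes the rules, preserves judgements, and commutes with substitution up to ≈. The remaining steps form arbitrarily long paths from the erased term, with solutions free of commutative symbols. Take such solutions as $\mathcal S$. Whenever a path has one, it has a most general one [17]. ∎

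**Corollary 5.5.** For systems satisfying one of conditions (1)–(4), termination of basic narrowing is a Π⁰₂ property. If such a system is also C-convergent and C-coherent, termination implies that R∪C-unifiability is decidable.

*Proof.* By Theorem 5.4, termination says that for every term-in-context there is a length at which no standard path is feasible. This is a Π⁰₂ statement. If it holds, pairs also have finite height, and Proposition 5.1 applies. ∎

## 6 Conclusion and Future Work

The infinite branching of nominal C-narrowing cannot be removed while preserving completeness, effectiveness and termination. For convergent and coherent systems, finite height guarantees decidability, and undecidability begins at height ω. Termination of basic narrowing is Π¹₁-complete and allows arbitrarily large computable heights. Outside the four classes of Theorem 5.4, a termination criterion intended to yield a decision procedure must therefore establish more than the absence of infinite basic derivations.

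One case is left open: unsorted narrowing with complete sets of unifiers and no restriction on positions or computed substitutions. There, solutions of fixed-point equations can supply new redexes, and our termination proof does not apply. We do not know whether termination in that stronger sense forces finite height.
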